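\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\Uc{U_{\mathrm{cyc}}}
\def\pf{\noindent\emph{Proof\/}: }
\def\eop{\hfill$\blacksquare$\medskip}
\newcommand{\lp}[1]{\langle #1\rangle}

\begin{document}

\title{The Zeta Function and the Finite-State Classification of Sofic Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-state isomorphism between two shifts is a shift-commuting bijection,
not necessarily continuous, whose graph is accepted by a finite automaton on
bi-infinite sequences. We classify all sofic shifts up to such isomorphisms.
Two sofic shifts are finite-state isomorphic if and only if they have the same
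zeta function and their numbers of words of length $n$ bound each other after a
bounded change in $n$. For sofic shifts with dense periodic sequences, in
particular for irreducible ones, the zeta function alone is a complete
invariant. The classification is decidable.
\end{abstract}

\section{Introduction}

A sofic shift consists of the label sequences of the bi-infinite paths in a
finite labeled graph. Examples include the shifts of finite type (SFT's) and the
periodic-finite-type shifts (PFT's) of Moision and Siegel \cite{MS}. Two counts
are attached to every such shift. One is the number of words of each length,
whose exponential growth rate gives the entropy. The other is the number of
periodic sequences of each period, which is recorded by the zeta function.

It is well understood how to compute the zeta function. There are determinant
formulas for SFT's \cite{BL} and for general sofic shifts \cite{M},
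\cite[Theorem~6.4.8]{LM}. Manada and Kashyap \cite{MK} found a formula adapted
to PFT's, by covering the periodic sequences with finitely many pieces and
matching the intersections of the pieces with cycles in auxiliary graphs. An
argument of this kind invites a converse question. If two sofic shifts have the
same zeta function, can one of them be cut up and recoded into the other by
finite means?

A conjugacy is too much to ask for, since irreducible SFT's with the same zeta
function need not be conjugate \cite[Example~7.3.4]{LM}. Salo \cite{Sa} showed
that deleting the periodic sequences does not help: if two infinite irreducible
SFT's become conjugate after this deletion, then they were conjugate already. At
the other extreme, one may allow all Borel maps. Boyle, Buzzi and G\'omez
\cite{BBG2} proved that irreducible SFT's with the same zeta function are Borel
isomorphic, and Hochman \cite{H} proved this for mixing sofic shifts. These
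theorems do not provide a finite machine for the bijection. For finite words,
where there is no shift to respect, B\'eal, Lombardy and Sakarovitch \cite{BLS}
showed that equal counts can always be explained by a finite machine.

This paper answers the question for \emph{finite-state isomorphisms}, the
shift-commuting bijections whose graphs are accepted by finite automata. Such a
map is defined on every sequence. The automaton is non-deterministic, so an
output symbol may depend on distant input symbols, but only a bounded amount of
information passes across any position. Our main result
(Theorem~\ref{main_thm}) is that two sofic shifts are finite-state isomorphic
exactly when their zeta functions are equal and their word counts agree up to a
bounded delay. No irreducibility or entropy assumption is made. When periodic
sequences are dense, the first condition implies the second. Thus, for
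irreducible SFT's and mixing sofic shifts, the Borel isomorphisms above can be
replaced by finite automata. We also obtain a version of the theorem of
\cite{BLS} that respects rotations, for the regular cyclic languages of Berstel
and Reutenauer \cite{BR}.

Section~\ref{basic_sec} collects definitions and the results that we quote.
Section~\ref{per_sec} constructs an isomorphism between subsets containing all
periodic sequences. Section~\ref{class_sec} deals with the remaining sequences
and completes the classification.

\section{Basic Background\label{basic_sec}}

Our references are \cite{LM} for symbolic dynamics and \cite[Chapter~IX]{PP} for
automata on bi-infinite sequences. Alphabets are finite, sofic shifts are
non-empty, and $\sigma$ is the shift map. We write
$x_{[i,j)}=x_i\ldots x_{j-1}$. For a shift-invariant set $E\subseteq\Sigma^\Z$,
let $P_n(E)=\{x\in E:\sigma^n(x)=x\}$ and
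$$
\zeta_E(t)=\exp\Big(\sum_{n\ge1}\frac{|P_n(E)|}{n}\,t^n\Big).
$$
Let $N_n(E)$ be the number of words of length $n$ that occur in members of $E$.

We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$. Two non-decreasing
sequences \emph{agree up to a delay} if there is a constant $C$ such that
$$
a_n\le b_{n+C}\quad\text{and}\quad b_n\le a_{n+C}\qquad\text{for all }n\ge1 .
$$
This is an equivalence relation.

A \emph{presentation} of a sofic shift $X$ is always taken to be deterministic,
with every state on a bi-infinite path. Its number of paths of length $n$ is
then within a constant factor of $N_n(X)$. If its spectral radius is $\lambda$,
then $X$ has entropy $\log\lambda$. A \emph{component} is a strongly connected
component that has an edge. A sequence is \emph{quasi-polynomial} if, for some
modulus, it is eventually a polynomial on each residue class.

\begin{lemma}\label{growth_lem}
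(a) Suppose that a presentation of $X$ has spectral radius $\lambda>1$. Let $k$
be the largest number of components of spectral radius $\lambda$ met by one
path. Then $N_n(X)\asymp n^{k-1}\lambda^n$. The word counts of two sofic shifts
of positive entropy agree up to a delay iff the pairs $(\lambda,k)$ are equal.

(b) A non-decreasing, polynomially bounded sequence of non-negative integers
with a rational generating function is quasi-polynomial, and has the form
$cn^d+O(n^{d-1})$. Two such sequences agree up to a delay iff their leading
terms $cn^d$ are equal.
\end{lemma}
\pf For (a), sort paths by the components that they visit and the time spent in
each. Apply the Perron--Frobenius theorem to each component and sum. The last
assertion of (a) follows because a large constant delay outweighs any given
constant factor.

In (b), the poles are roots of unity by the theorems of Fatou and Kronecker, so
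the sequence is quasi-polynomial. Monotonicity forces a common leading term on
all residue classes, and a delay preserves it. If $a_n$ and $b_n$ have the same
leading term and $d\ge1$, then $b_{n+C}-a_n\ge(cC-O(1))(n+C)^{d-1}$, which is
positive for large $C$. If $d=0$, both sequences are eventually equal to $c$.
\eop

A set $E\subseteq\Sigma^\Z$ is \emph{regular} if there is a finite labeled graph
with two distinguished sets of states such that $x\in E$ iff $x$ labels a path
visiting the first set infinitely often to the left and the second infinitely
often to the right \cite{NP}. Equivalently, $E$ is defined by a sentence of the
monadic second-order logic of $(\Z,<)$ with a predicate for each letter
\cite{PP}. The word \emph{definable} refers to this logic. Regular sets are
shift-invariant. Sofic shifts are regular, and the closure of a non-empty
regular set is sofic.

Any finite collection of regular sets is \emph{recognized} by a morphism $\eta$
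from $\Sigma^*$ onto a finite monoid $S$. This means that if
$x=\cdots u_{-1}u_0u_1\cdots$ and $y=\cdots v_{-1}v_0v_1\cdots$ are
factorizations into non-empty words with $\eta(u_i)=\eta(v_i)$ for all $i$, then
$x$ and $y$ belong to the same sets of the collection.

A map between regular sets is \emph{finite-state} if its graph is a regular set
over the product alphabet. Such a map commutes with $\sigma$. We write
$E\cong E'$ if there is a finite-state bijection from $E$ to $E'$, and we call
it a \emph{finite-state isomorphism}. Disjoint unions $E\sqcup E'$ are formed
over disjoint copies of the alphabets. We will describe maps in words, using
the following operations, each of which translates directly into the logic.

\begin{remark}\label{tool_rem}
\begin{itemize}
\item[(1)] Regular sets are closed under Boolean operations and under images and
preimages by finite-state maps. Finite-state maps may be composed, restricted to
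regular sets, glued along finite regular partitions, and inverted when
injective.
\item[(2)] The words between definable cut points may be rewritten by a
length-preserving map whose graph is a regular language. Positions may be
counted modulo a constant from a definable position.
\item[(3)] A sequence may be cut at a bounded number of definable positions, the
pieces moved by bounded amounts, and words of bounded length inserted or deleted
at the cuts.
\item[(4)] Lexicographic order on finite or one-sided sequences, read from a
finite end, is definable. Given a definable origin, we order two-sided sequences
by their right halves and then by their left halves. We may select the least
member of a definable non-empty compact set, and compute the rank of a member of
a definable set of bounded size.
\end{itemize}
\end{remark}

We will use the following three theorems. The \emph{generating series} of a
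language $K$ is $\sum_{w\in K}t^{|w|}$.

\begin{theorem}[\cite{BLS}]\label{bls_thm}
If two regular languages have the same generating series, then there is a
length-preserving bijection between them whose graph is a regular language over
the product alphabet.
\end{theorem}

\begin{theorem}[{\cite{So}, \cite[Chapter~8]{BR2}}]\label{soit_thm}
A rational power series with non-negative integer coefficients that is a
polynomial, or has a unique pole of least modulus, is the generating series of a
regular language.
\end{theorem}

\begin{theorem}[{\cite{Pa}, \cite[\S8.1, \S8.3]{LM}}]\label{parry_thm}
If two irreducible sofic shifts have equal entropy, then they are generated by
two labelings of one strongly connected graph such that, for either labeling, a
finite path is determined by its label and its two end states.
\end{theorem}

\section{The Periodic Part of a Regular Set\label{per_sec}}

For regular sets $E$ and $E'$, write $E\approx E'$ if they have finite-state
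isomorphic regular subsets, each of which omits only finitely many periodic
sequences of the set containing it. This is an equivalence relation, and its
classes form a commutative monoid under $\sqcup$, which we write additively. The
aim of this section is to show that the zeta function determines the class.

For a regular language $K$ of non-empty words, the \emph{loop set} $\lp K$
consists of all bi-infinite concatenations of words of $K$, with the first
letter of each word marked. We call the generating series $f$ of such a language
a \emph{loop series}. It is standard that $\zeta_{\lp K}=1/(1-f)$. By
Theorem~\ref{bls_thm}, $\lp K$ is determined up to $\cong$ by $f$, so we denote
it by $\lp f$.

Our first lemma reduces the problem to loop sets. A closely related
decomposition underlies Reutenauer's proof that zeta functions of regular cyclic
languages are $\mathbb N$-rational \cite{R}.

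\begin{lemma}\label{struct_lem}
For every regular set $E$ there are loop series $f_1,\ldots,f_m$ such that
$E\approx\lp{f_1}\sqcup\cdots\sqcup\lp{f_m}$.
\end{lemma}
\pf Let $\eta:\Sigma^*\to S$ recognize $E$. By a \emph{chain} we mean a family
of non-empty subsets of $S$ that contains $S$ and is totally ordered by
inclusion. Its smallest member is its \emph{bottom}. For a chain $c$ and a
letter $a$, put $c\cdot a=\{S\}\cup\{I\eta(a):I\in c\}$. Let $\Gamma_r$ be the
graph on the chains whose bottom has $r$ elements, with an edge labeled $a$ from
$c$ to $c\cdot a$ whenever both are states. Call this edge \emph{special} if
$c=\{S\}$, or if the two smallest members of $c$ have the same image under right
multiplication by $\eta(a)$.

Follow a path in $\Gamma_r$, and let $w$ be the label read so far. Then
$S\eta(w)$ belongs to the current chain. The number of members strictly below it
never increases, and it drops at each special edge unless it is already zero.
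Hence:
\begin{itemize}
\item[$(*)$] if a path with label $w$ has at least $|S|$ special edges, then
$S\eta(w)$ is the bottom of its last chain, so $|S\eta(w)|=r$.
\end{itemize}

Let $\Omega$ be the set of bi-infinite paths, in any $\Gamma_r$, with infinitely
many special edges in both directions. Consider such a path, with label $x$. By
$(*)$, every member of the chain at a sufficiently early time is carried to the
bottom of the chain at time $i$. The latter chain is therefore
$$
c_i(x)=\{S\eta(x_{[j,i)}):j\le i\}.
$$
So the labeling is injective on $\Omega$.

Conversely, let $x$ be periodic, and let $r$ be the least value of $|S\eta(w)|$
over its subwords $w$. The chains $c_i(x)$ trace a periodic path in $\Gamma_r$
labeled $x$. If $r=|S|$, all its edges are special. Otherwise
$S\eta(x_{[0,i)})$ is not the bottom of $c_i(x)$ for $i=0$, but is the bottom
for large $i$. The edge at which it becomes the bottom is special. In both cases
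the path lies in $\Omega$.

List the special edges of all the $\Gamma_r$. Let $\Omega_k$ consist of the
paths that avoid the first $k-1$ of them and use the $k$-th infinitely often in
both directions. Cutting at the $k$-th edge identifies $\Omega_k$ with a loop
set. The label sets $Q_k\cong\Omega_k$ are disjoint, and together they contain
all periodic sequences of $\Sigma^\Z$.

It remains to show that the periodic sequences of $Q_k$ lie either all inside or
all outside $E$. Up to shifts, two of them are $u^\infty$ and $v^\infty$, where
$u$ and $v$ label cycles starting with the $k$-th special edge. After taking
powers, both cycles have at least $|S|$ special edges, and $e=\eta(u)$ and
$\eta(v)$ are idempotent. Let $g$ be the idempotent power of $\eta(uvu)$. Then
$Sg\subseteq Se$, and these sets have the same size by $(*)$. So $e\in Sg$,
which gives $e=eg=g$. As also $\eta(uu)=\eta(u)$, we obtain
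$$
u^\infty\in E\iff(uvu)^\infty\in E\iff(uv)^\infty\in E .
$$
By symmetry, the last condition is equivalent to $v^\infty\in E$.
\eop

The basic way of cutting a loop set is Lazard elimination
\cite[Chapter~5]{Lo}.

\begin{lemma}\label{elim_lem}
If $a$ and $b$ are loop series, then so is $b/(1-a)$, and
$\lp{a+b}\approx\lp a\sqcup\lp{b/(1-a)}$.
\end{lemma}
\pf Realize $a$ and $b$ by languages $K_a$ and $K_b$ over disjoint alphabets,
with first letters marked. A periodic member of $\lp{K_a\cup K_b}$ either lies
in $\lp{K_a}$ or uses words of $K_b$ infinitely often in both directions. The
sequences with the latter property factor uniquely into words of $K_bK_a^*$, and
this language has generating series $b/(1-a)$.
\eop

We now set up the algebra needed to compare loop sets. Let $U$ be the
multiplicative group of quotients of polynomials in $1+t\Z[t]$. Let $U_p$ be the
subgroup of functions of $t^p$, so that
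$U_p\cap U_{p'}=U_{\mathrm{lcm}(p,p')}$. Let $\Uc$ be the subgroup generated by
the polynomials $1-t^n$, and write $\equiv$ for congruence modulo $\Uc$. The
\emph{size} $\|\theta\|$ of $\theta\in U$ is the maximum of $1$ and the
reciprocal moduli of the zeros and poles of $\theta$. We have
$\|\theta^{-1}\|=\|\theta\|$ and
$\|\theta\theta'\|\le\max(\|\theta\|,\|\theta'\|)$.

Each $\theta\in U$ has a unique expansion
$\prod_{n\ge1}(1-t^n)^{-o_n(\theta)}$ with integer exponents. For a zeta
function, $o_n$ is the number of orbits of length $n$. Put
$$
\theta^{(M)}=\prod_{n\ge M}(1-t^n)^{-o_n(\theta)} .
$$
Then $\theta^{(M)}\equiv\theta$, and $\theta\equiv\theta'$ iff
$\theta^{(M)}=\theta'^{(M)}$ for large $M$. If $\theta\in U_p$, then
$o_n(\theta)=0$ unless $p\mid n$. The sum $\sum_{d|n}d\,o_d(\theta)$ is the sum
of the $n$-th powers of the reciprocal poles, minus that of the reciprocal
zeros. M\"obius inversion therefore gives $o_n(\theta)=O(\|\theta\|^n)$.

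For $\lambda>1$, we say that $z\in U_p$ has \emph{type} $(\lambda,p)$ if
$(1-\lambda^pt^p)z(t)$ has no zeros or poles in $|t|\le1/\lambda$. In this case
$\|z\|=\lambda$, and as $n\to\infty$ through multiples of $p$,
\begin{equation}\label{orbit_eq}
n\,o_n(z)\sim\sum_{d|n}d\,o_d(z)\sim p\lambda^n .
\end{equation}

\begin{remark}\label{type_rem}
If $f=0$ or $f=t^n$, then $\lp f\approx\emptyset$. For any other loop series
$f$, the function $1/(1-f)$ has type $(\lambda,p)$, where $f(1/\lambda)=1$ and
$p$ is the gcd of the exponents occurring in $f$. Indeed, $f$ is rational with
non-negative coefficients, so it tends to infinity at its radius of convergence,
and $1/\lambda$ lies strictly inside that radius. By the triangle inequality,
the solutions of $f(t)=1$ in $|t|\le1/\lambda$ are the points
$t^p=\lambda^{-p}$. They are simple because $f'(1/\lambda)>0$.
\end{remark}

The next step, removing short orbits one at a time, is taken from the work of
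Boyle, Buzzi and G\'omez on almost isomorphism \cite{BBG1}. Let $z=1/(1-f)$ for
a loop series $f\neq0$, whose lowest term has degree $n$. That term is
$o_n(z)t^n$. Lemma~\ref{elim_lem}, with $a=t^n$ and $b=f-t^n$, replaces $z$ by
$(1-t^n)z$ without changing the $\approx$-class. Repeating this, we find that
for every $M$,
\begin{equation}\label{peel_eq}
z^{(M)}=\frac1{1-f_M},\qquad \lp{f_M}\approx\lp f,
\end{equation}
for some loop series $f_M$.

Call $z\in U$ \emph{admissible} if $z\equiv1/(1-f)$ for a loop series $f$, and
let $[z]$ be the $\approx$-class of $\lp f$. By (\ref{peel_eq}), this class does
not depend on the choice of $f$.

We would like to have $[zz']=[z]+[z']$. We can prove this when one factor has
enough loops of every large length to accommodate the other. For $\mu>1$, call a
loop series $h$ \emph{$(\mu,p)$-steady} if it is a function of $t^p$ whose poles
in $|t|\le1/\mu$ are exactly the points $t^p=\mu^{-p}$, all simple. Its
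coefficients then satisfy $h_n\sim c\mu^n$ along multiples of $p$, with $c>0$.
We also call $y\in U$ $(\mu,p)$-steady if $y\equiv1/(1-h)$ for such an $h$.

\begin{lemma}\label{pert_lem}
Let $y$ be $(\mu,p)$-steady, and let $\theta\in U_p$ have size less than $\mu$.
Then $y\theta$ is $(\mu,p)$-steady. If $\theta$ is admissible, then
$[y\theta]=[y]+[\theta]$.
\end{lemma}
\pf Let $y\equiv1/(1-h)$ with $h$ steady. For a large $M$, define $a$ and $b$ by
$$
1-a=1/\theta^{(M)},\qquad b=h(1-a).
$$
Then $y\theta\equiv1/(1-a-b)$. We claim that $b$ and $a+b$ are $(\mu,p)$-steady
loop series.

The norm $|g|_\mu=\sum_n|g_n|\mu^{-n}$ on power series is submultiplicative.
Since $o_n(\theta)=O(\|\theta\|^n)$, the series
$\log(1-a)=\sum_{n\ge M}o_n(\theta)\log(1-t^n)$ has norm tending to $0$ as
$M\to\infty$. Hence $\varepsilon=|a|_\mu$ tends to $0$ as well.

Choose $C$ with $h_n\le C\mu^n$ for all $n$. In degrees below $M$, both $b$ and
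$a+b$ agree with $h$. In a degree $n\ge M$ divisible by $p$, their coefficients
are at least $h_n-(C+1)\varepsilon\mu^n$, which exceeds $c\mu^n/2$ when $M$ is
large. Thus both series are rational functions of $t^p$ with non-negative
integer coefficients. As $a$ has no pole in $|t|\le1/\mu$, their only possible
poles there are simple ones at $t^p=\mu^{-p}$. The lower bound shows that these
poles are present. Theorem~\ref{soit_thm}, applied in the variable $t^p$, proves
the claim.

If $\theta$ is admissible, then $a$ is a loop series for large $M$, by
(\ref{peel_eq}). Lemma~\ref{elim_lem} now gives
$\lp{a+b}\approx\lp a\sqcup\lp h$.
\eop

Two loop sets of the same type can be made steady by removing a common piece.

\begin{lemma}\label{split_lem}
(a) For each $p$, the numbers $\mu$ for which there is an admissible element of
type $(\mu,p)$ are dense in $(1,\infty)$.

(b) Let $z$ and $z'$ be admissible of type $(\lambda,p)$, and let
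$\nu<\lambda$. There is an admissible $\alpha$ of type $(\mu,p)$, with
$\nu<\mu<\lambda$, such that $z/\alpha$ and $z'/\alpha$ are $(\mu,p)$-steady and
$$
[z]=[\alpha]+[z/\alpha],\qquad[z']=[\alpha]+[z'/\alpha].
$$
\end{lemma}
\pf Given any real $\lambda>1$ and a large multiple $M$ of $p$, put
$$
a=\lfloor\lambda^M/M^2\rfloor\,(t^M+t^{M+p}),\qquad\alpha=1/(1-a).
$$
Then $\alpha$ has type $(\mu,p)$, where
$\lfloor\lambda^M/M^2\rfloor^{1/M}\le\mu<\lambda$. So $\mu\to\lambda$ as
$M\to\infty$, which proves (a).

For (b), write $z^{(M)}=1/(1-f)$, where $f$ is a loop series when $M$ is large.
The coefficient of $t^n$ in $f$ is $o_n(z)$ for $M\le n<2M$. By
(\ref{orbit_eq}), $f-a$ is obtained by deleting finitely many words from a
language, and is a non-zero loop series. Put $h=(f-a)/(1-a)$. Then
$1/(1-h)=z^{(M)}/\alpha$, and Lemma~\ref{elim_lem} gives
$[z]=[\alpha]+[z/\alpha]$.

Every pole of $f$ is a root of unity or a zero of $z$. The finitely many zeros
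of $z$ lie outside $|t|\le1/\lambda$, so for large $M$ they lie outside
$|t|\le1/\mu$. Hence $f-a$ converges on this disc and is positive at $1/\mu$.
It follows that $h$ is $(\mu,p)$-steady. The same $\alpha$ serves for $z'$ when
$M$ is large.
\eop

Steady elements can exchange any factor of small size, even one that is not
admissible.

\begin{lemma}\label{exch_lem}
Let $y$ be $(\mu,p)$-steady and let $y'$ be $(\mu',p')$-steady. If
$\theta\in U_p\cap U_{p'}$ and $\|\theta\|<\min(\mu,\mu')$, then
$[y\theta]+[y'/\theta]=[y]+[y']$.
\end{lemma}
\pf Let $q=\mathrm{lcm}(p,p')$. Choose an admissible $z$ of type $(\lambda,q)$
with $\|\theta\|<\lambda<\min(\mu,\mu')$. Lemma~\ref{split_lem} provides an
element $\beta=z/\alpha$ that is $(\mu'',q)$-steady for some
$\mu''>\|\theta\|$. By Lemma~\ref{pert_lem}, $\beta\theta$ is admissible. Both
$\beta$ and $\beta\theta$ lie in $U_q$ and have size at most $\lambda$. Further
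applications of Lemma~\ref{pert_lem} show that each side of the required
equation equals
$$
[y/\beta]+[y'/(\beta\theta)]+[\beta]+[\beta\theta].
$$
\eop

The last ingredient says that every relation among factors of small size is a
product of exchanges between two factors at a time.

\begin{lemma}\label{syz_lem}
Suppose that $\theta_j\in U_{p_j}$ and $\|\theta_j\|<\mu_j$ for $1\le j\le r$,
and that $\prod_j\theta_j\equiv1$. Then there are
$\theta_{jk}\in U_{p_j}\cap U_{p_k}$, for $j<k$, such that
$\|\theta_{jk}\|<\min(\mu_j,\mu_k)$ and
$$
\theta_j\equiv\prod_{k>j}\theta_{jk}\prod_{k<j}\theta_{kj}^{-1}
\qquad(1\le j\le r).
$$
\end{lemma}
\pf The group $U$ is free abelian on the irreducible polynomials in
$1+t\Z[t]$. Thus $U=\bigoplus_{s\ge1}F^s$, where $F^s$ is generated by the
irreducibles of size $s$. By Kronecker's theorem, $F^1=\Uc$.

If $g$ is irreducible, then each irreducible factor of $g(t^p)$ has size
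$\|g\|^{1/p}$, because the $p$-th powers of its roots form a Galois-stable set
of roots of $g$. Hence the components of an element of $U_p$ lie in $U_p$. We
may therefore treat each $s>1$ separately. We keep only the indices with
$\mu_j>s$, since the other $\theta_j$ have trivial component in $F^s$.

Write $F=F^s$ additively, and let $F_p=F\cap U_p$. We must show that
\begin{equation}\label{exact_eq}
\bigoplus_{j<k}(F_{p_j}\cap F_{p_k})\longrightarrow
\bigoplus_jF_{p_j}\longrightarrow F
\end{equation}
is exact. Here the first map puts an element in place $j$ and its negative in
place $k$, and the second map is summation. It is enough to prove exactness
after localizing at each prime $\ell$. Localization preserves finite
intersections, and we keep the same names for the localized groups.

Consider the operators $R_m:\theta(t)\mapsto\prod_{\omega^m=1}\theta(\omega t)$.
If $g$ is irreducible of size $s$, then $R_mg$ is a power of $\tilde g(t^m)$
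for an irreducible $\tilde g$ of size $s^m$. So $R_m$ maps $F$ into $F_m$. These
operators commute and preserve every $F_p$, and $R_m$ is multiplication by $m$
on $F_m$. For $\ell\nmid m$, the operator $R_m/m$ is therefore a projection onto
$F_m$.

Write $p_j=\ell^{a_j}m_j$ with $\ell\nmid m_j$, so that
$F_{p_j}=F_{\ell^{a_j}}\cap F_{m_j}$. The commuting projections $R_{m_j}/m_j$
split (\ref{exact_eq}) into a direct sum over their joint eigenspaces. In one
eigenspace, the part of $F_{p_j}$ is either zero or equal to the part of
$F_{\ell^{a_j}}$. These parts are totally ordered by inclusion. Let $j_0$ index
a largest one. A tuple $(\xi_j)$ with sum zero is then the sum, over
$j\ne j_0$, of the tuples with $\xi_j$ in place $j$ and $-\xi_j$ in place $j_0$.
Each of these is in the image of the first map.
\eop

\begin{theorem}\label{per_thm}
Regular sets $E$ and $E'$ have the same zeta function iff there are regular
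subsets $E_0\subseteq E$ and $E_0'\subseteq E'$, containing all periodic
sequences of $E$ and $E'$ respectively, such that $E_0\cong E_0'$.
\end{theorem}
\pf The condition clearly implies $\zeta_E=\zeta_{E'}$. For the converse, use
Lemma~\ref{struct_lem} and Remark~\ref{type_rem} to write the class of $E$ as
$\sum_i[z_i]$, with $z_i$ admissible of type $(\lambda_i,p_i)$. Then
$\zeta_E\equiv\prod_iz_i$. Write the class of $E'$ as $\sum_i[z_i']$ in the same
way. Let $T$ be a common multiple of all the periods on both sides.

For $d\mid T$, let $\Lambda(d)=\max\{\lambda_i:p_i\mid d\}$, with
$\Lambda(d)=1$ if there is no such $i$. Call $i$ \emph{leading} if
$\lambda_i=\Lambda(p_i)$, and let $m(d)$ be the number of leading $i$ with
$p_i=d$. (Similar data appear in the almost-Borel classification of Markov
shifts \cite{BB}.) As in \cite{MK}, we sort the integers $n$ by $\gcd(n,T)$.
Let $n\to\infty$ with $\gcd(n,T)=d$. If $\Lambda(d)=1$, then $|P_n(E)|$ stays
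bounded and $m(d)=0$. Otherwise, (\ref{orbit_eq}) gives
$$
|P_n(E)|\sim\Lambda(d)^n\sum_{e\mid d,\ \Lambda(e)=\Lambda(d)}e\,m(e),
$$
and the sum is positive. Thus $\zeta_E$ determines $\Lambda$, and then
determines $m$ by induction on $d$. We may therefore number the leading indices
on both sides as $1,\ldots,r$, so that $z_j$ and $z_j'$ have the same type
$(\lambda_j,p_j)$.

If $i$ is not leading, an index $j$ attaining $\Lambda(p_i)$ is leading and
satisfies $p_j\mid p_i$ and $\lambda_j>\lambda_i$. Assign $i$ to one such $j$.
Let $\delta_j$ be the product of the $z_i$ assigned to $j$, and define
$\delta_j'$ likewise. Then
$$
\theta_j=\frac{z_j'\delta_j'}{z_j\delta_j}\in U_{p_j},\qquad
\|\theta_j\|<\lambda_j,\qquad\prod_j\theta_j\equiv1 .
$$

Apply Lemma~\ref{split_lem}(b) to $z_j$ and $z_j'$. We obtain $\alpha_j$ of type
$(\mu_j,p_j)$, where $\mu_j$ exceeds $\|\theta_j\|$ and the sizes of all factors
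assigned to $j$ on either side. By Lemma~\ref{pert_lem}, the element
$y_j=z_j\delta_j/\alpha_j$ is $(\mu_j,p_j)$-steady, and the classes of $E$ and
$E'$ are
$$
\sum_j\big([\alpha_j]+[y_j]\big)\quad\text{and}\quad
\sum_j\big([\alpha_j]+[y_j\theta_j]\big).
$$
Take the $\theta_{jk}$ of Lemma~\ref{syz_lem}. For each pair $j<k$ in turn,
multiply the $j$-th steady element by $\theta_{jk}$ and divide the $k$-th by it.
Steadiness is preserved by Lemma~\ref{pert_lem}, and the sum of the classes is
preserved by Lemma~\ref{exch_lem}. This turns the first sum into the second, so
$E\approx E'$.

We now have isomorphic subsets of $E$ and $E'$ that omit finitely many periodic
orbits. Since $\zeta_E=\zeta_{E'}$, they omit equally many of each length. Any
shift-commuting bijection between the omitted orbits is finite-state, and we
adjoin one.
\eop

A language of non-empty words is \emph{cyclic} if it is closed under rotations,
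powers and roots \cite{BR}.

\begin{corollary}
If two regular cyclic languages have the same generating series, then there is a
length-preserving bijection between them that commutes with rotation and whose
graph is a regular language.
\end{corollary}
\pf Let $\eta$ be the syntactic morphism of such a language $K$. Let $E$ be the
regular set of sequences that factor into words all having the same idempotent
image in $\eta(K)$. If $w\in K$, then $w^\infty\in E$. If $w^\infty\in E$, two
cuts that are congruent modulo $|w|$ show that a rotation of a power of $w$ lies
in $K$, so $w\in K$. Thus $P_n(E)$ corresponds to the words of length $n$ in
$K$. Apply Theorem~\ref{per_thm} to the two sets obtained in this way, and call
the isomorphism $\phi$. The required map is
$w\mapsto\phi(w^\infty)_{[0,|w|)}$. Its graph is recognized by any morphism that
recognizes the graph of $\phi$.
\eop

\section{The Classification of Sofic Shifts\label{class_sec}}

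Theorem~\ref{per_thm} leaves a regular set without periodic sequences on each
side. We show that, in positive entropy, word counts are the only obstacle to
absorbing these remainders. We first check that they are an obstacle.

\begin{lemma}\label{count_lem}
If $E\cong E'$, then $N_n(E)\asymp N_n(E')$.
\end{lemma}
\pf Let $\eta$, with values in $S$, recognize the graph of an isomorphism.
Suppose that the pairs of words $(u,v)$ and $(u,v')$ occur in the graph and have
the same image under $\eta$. Replacing an occurrence of the first by the second
gives another point of the graph with the same first coordinate. So $v=v'$.
Hence $N_n(E')\le|S|\,N_n(E)$, and the other bound is symmetric.
\eop

\begin{lemma}\label{origin_lem}
If a regular set $W$ has no periodic sequences, then one can definably select a
single position in each $x\in W$.
\end{lemma}
\pf Let $\eta:\Sigma^*\to S$ recognize $W$, and let $x\in W$. For each $s\in S$,
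consider the occurrences in $x$ of non-empty words with image $s$. If, for some
$s$, these have a last starting position or a first ending position, we select
such a position by a fixed order of preference. Suppose that this is impossible.
Then every image that occurs in $x$ occurs in every left tail and every right
tail.

By Ramsey's theorem, $x=\cdots u_2u_1wv_1v_2\cdots$, where all $u_i$ have the
same idempotent image $e$ and all $v_i$ have the same idempotent image $e'$.
Enlarging $w$, we may assume that $s=\eta(w)$ satisfies $s=ese'$. Since $s$
occurs in both tails, $e$ and $e'$ lie in $SsS$. By the stability of finite
monoids, $e=sg$ and $e'=g's$ for some $g,g'\in S$. Replace $g$ by $e'ge$. Then
$sg=e$ still holds, and
$$
gs=e'gs=g'sgs=g'es=e'.
$$
Let $w'$ be a non-empty word with image $g$. The periodic sequence
$\cdots(ww')(ww')\,w\,(w'w)(w'w)\cdots$ has the same sequence of images as $x$.
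It therefore lies in $W$, a contradiction.
\eop

The next proof is a ``Hilbert's hotel'' argument. Arguments of this kind are
familiar in Borel dynamics. Here the hotel must fit inside the given shift with
only bounded displacement of symbols.

\begin{proposition}\label{absorb_pro}
Let $Y$ be a sofic shift of positive entropy. Let $W$ be a regular set with no
periodic sequences and with $N_n(W)=O(N_n(Y))$. Then $Y\sqcup W\cong Y$.
\end{proposition}
\pf Let $N_n(Y)\asymp n^{k-1}\lambda^n$, and assume $W\ne\emptyset$.

\emph{Step 1: replacing $W$ by a set of paths.} By Lemmas~\ref{origin_lem} and
\ref{count_lem}, we may assume that each member of $W$ has exactly one marked
letter. Let $G$ be a presentation of the closure of $W$. No cycle of $G$
contains a marked edge. Replace each member of $W$ by the least path that it
labels, using the mark as origin. This is a finite-state isomorphism, so we may
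regard $W$ as a set of paths in $G$.

By Lemma~\ref{growth_lem}, the spectral radius of $G$ is at most $\lambda$, and
a path meets at most $k$ components of spectral radius $\lambda$. Call these
components and their edges \emph{large}, and all other edges \emph{small}. Each
$\gamma\in W$ factors as
\begin{equation}\label{factor_eq}
\gamma=B_0A_1B_1\cdots A_jB_j,\qquad1\le j\le k,
\end{equation}
where the $A_i$ are the maximal runs of large edges. If there are no such runs,
we take $j=1$, let $A_1$ be empty, and let $B_1$ start at the marked edge. Each
of $B_0$ and $B_j$ is empty or infinite, and the other $B_i$ are finite and
non-empty. As the marked edge is small, some $B_i$ is non-empty, and no $A_i$ is
bi-infinite.

The \emph{shape} of $\gamma$ records $j$ and which of $B_0,B_j$ are empty. The
shapes partition $W$ into finitely many regular sets, which may be absorbed one
at a time. So we assume that all members of $W$ have the same shape.

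\emph{Step 2: the hotel.} Let $\#$ be a new symbol, counted as small. Let $V$ be
the set obtained from $W$ by inserting $\#^n$, for any $n\ge0$, just after the
marked edge. Inserting one more $\#$ maps $V$ isomorphically onto
$V\setminus W$, so $V\cong V\sqcup W$. It is enough to find an injective
finite-state map $\Phi:V\to Y$, for then
$$
Y\cong(Y\setminus\Phi(V))\sqcup V\cong(Y\setminus\Phi(V))\sqcup V\sqcup W
\cong Y\sqcup W .
$$
Members of $V$ still factor as in (\ref{factor_eq}), with the same shape.

\emph{Step 3: coding the pieces.} A presentation of $Y$ has components
$H_1,\ldots,H_k$ of spectral radius $\lambda$, each reachable from the one
before. Let $Y_i$ be the irreducible sofic shift presented by $H_i$, and fix a
state $v_i$ of $H_i$.

To code large runs, apply Theorem~\ref{parry_thm} to $Y_i$ and the shift of
paths in a large component of $G$. Given a finite or one-sided path $A$ in that
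component, take its least lift to the common graph. Let $\phi_i(A)$ be the other
label of this lift, and let $\phi_i$ send the empty path to the empty word. Then
$\phi_i$ is definable and preserves length, and $\phi_i(A)$ labels a path in
$H_i$. If the common graph has $q$ states, then at most $q^2$ finite paths have
a given label. The same bound holds for infinite paths, since finitely many
distinct paths are already distinct on a finite window. Taking all large
components together, the fibers of $\phi_i$ have bounded size.

To code small runs, let $L$ be a large common multiple of the periods of the
$H_i$. Let $Q$ be the number of non-empty words of length at most $L$ that occur
in the pieces $B_0,\ldots,B_j$ of members of $V$. The small edges form a graph
of spectral radius less than $\lambda$, and only one run of $\#$'s is inserted,
so $Q=o(\lambda^L)$. There are at least a constant times $\lambda^L$ cycles of
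length $L$ at $v_i$, and they have distinct labels. Fix $L$ so large that
$Q+2<\lambda^L$ and that we can choose $Q+2$ such cycles at each $v_i$. We call
them \emph{code cycles}. One is assigned to each of the $Q$ words, and the other
two are named $\mathbf0$ and $\mathbf1$.

A \emph{header} is a string of $D$ cycles $\mathbf0$ or $\mathbf1$, where the
constant $D$ and the content will be specified in Step~5. For a non-empty finite
or right-infinite piece $B$, let $\psi_i(B)$ be the following path in $H_i$. It
starts with the header. Next, $B$ is cut from the left into blocks of length
$L$, the last possibly shorter, and each block is replaced by its code cycle.
If $B$ is finite, a final $\mathbf0$ signals the end. For a left-infinite $B$,
we cut from the right and put the header at the right end.

\emph{Step 4: separators.} Since $Q+2<\lambda^L$, some word $m_i$ of $Y_i$
occurs in the label of no concatenation of code cycles at $v_i$. Let $s_0$ be a
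path in $H_1$ that starts with $|m_1|$ copies of $\mathbf0$ and whose label
contains $m_1$. Suppose that $s_0$ follows a left-infinite string of code
cycles. No occurrence of $m_1$ can end before those copies of $\mathbf0$ do, so
the first occurrence lies inside $s_0$, at a fixed offset. Symmetrically, let
$s_j'$ be a path in $H_j$ whose label contains $m_j$ and which ends with $|m_j|$
copies of $\mathbf0$. When it precedes a right-infinite string of code cycles,
the last occurrence of $m_j$ lies inside $s_j'$, at a fixed offset.

For $1\le i<k$, the paths of length $n$ from $H_i$ to $H_{i+1}$ have at least a
constant times $n\lambda^n$ different labels when $n$ is large, whereas
$N_n(Y_i)=O(\lambda^n)$. So one such path $\tau_i$ has a label that is not a
word of $Y_i$. Extend $\tau_i$ backwards by $|\tau_i|$ steps in $H_i$, and
forwards to $v_{i+1}$. Call the result $s_i$. If any finite or left-infinite
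path in $H_i$ is followed by $s_i$, then no occurrence of the label of $\tau_i$
ends before $\tau_i$ starts. Hence the first occurrence lies inside $s_i$, again
at a fixed offset.

\emph{Step 5: the map.} Identifying paths with their labels, let $\Phi(\gamma)$
be
\begin{multline*}
\big\{\psi_1(B_0)\,s_0\big\}\ \hat A_1\ s_1\,\psi_2(B_1)\ \hat A_2\ \cdots\\
\cdots\ s_{j-1}\,\psi_j(B_{j-1})\ \hat A_j\ \big\{s_j'\,\psi_j(B_j)\big\}.
\end{multline*}
A part in braces is omitted when its piece $B_0$ or $B_j$ is empty. Here
$\hat A_i=c_i\,\phi_i(A_i)\,c_i'$, where $c_i$ and $c_i'$ are connecting words,
absent on an infinite side. They are shorter than the number of states of $H_i$,
and are chosen by a fixed order of preference so that $\hat A_i$ labels a path
in $H_i$ joining its neighbors. Thus $\Phi(\gamma)\in Y$.

Every header records, for all $i$, the lengths of $c_i$ and $c_i'$ and the rank
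of $A_i$ in its fiber under $\phi_i$. There are boundedly many possibilities,
which fixes $D$. To position the output, take the first non-empty $B_i$, and
align its finite end (the left one if it has two) with the corresponding end of
its code. There are boundedly many pieces, and each finite piece changes in
length by a bounded amount. So $\Phi$ is finite-state by Remark~\ref{tool_rem}.

Finally, we recover $\gamma$ from $\Phi(\gamma)$, knowing the shape. The first
occurrence of $m_1$ locates $s_0$, if it is present. For $i=1,\ldots,j-1$ in
turn, scan from the end of the previous separator, or from $-\infty$ if there is
none. The first occurrence of the label of $\tau_i$ locates $s_i$. The last
occurrence of $m_j$ locates $s_j'$, if it is present. The code of each non-empty
$B_i$ can now be read from its adjacent separator. This yields all the $B_i$,
the extent of their codes, and at least one header. What remains are the
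$\hat A_i$, from which the header recovers the $A_i$. The alignment rule then
gives the position of $\gamma$. Hence $\Phi$ is injective.
\eop

In zero entropy there is no room to store headers, and the leading coefficient
of the word count becomes an invariant.

\begin{proposition}\label{zero_pro}
Let $X$ and $Y$ be sofic shifts of entropy zero. Then $X\cong Y$ iff
$\zeta_X=\zeta_Y$ and $N_n(X)$ and $N_n(Y)$ agree up to a delay.
\end{proposition}
\pf Every component of a presentation of $X$ or $Y$ is a simple cycle. Let $T$
be a common multiple of the cycle lengths. Call $i$ a \emph{defect} of $x$ if
$x_i\ne x_{i+T}$. A path has boundedly many edges outside the cycles, so the
number of defects is bounded on $X$ and $Y$. The periodic sequences are those
with no defect, and there are finitely many of them.

Let $D_n(X)$ be the number of $x\in X$ whose defects all lie in $[0,n)$. Such an
$x$ is determined by $x_{[0,n+T)}$. Conversely, any finite path can be extended
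in both directions so that it enters a cycle within a bounded number of steps
and stays there. Hence $D_n(X)$ and $N_n(X)$ agree up to a delay. The same holds
for $Y$.

Suppose that $\phi:X\to Y$ is a finite-state isomorphism. Then
$\zeta_X=\zeta_Y$. For each letter $b$, the sequences $x\in X$ with one marked
position $i$ such that $\phi(x)_i=b$ form a regular set. Let $\eta$, with values
in $S$, recognize all these sets, and choose $r$ so that $s^r$ is idempotent for
every $s\in S$.

If $x$ has no defect in $[0,\infty)$, then $x_{[0,\infty)}=uuu\cdots$ with
$|u|=T$. For $i\ge rT$, moving the mark from $i$ to $i+rT$ amounts to replacing
an unmarked $u^r$ by $u^{2r}$. So $\phi(x)_i=\phi(x)_{i+rT}$. Since $\phi(x)$
has finitely many defects, it has none in $[rT,\infty)$. Left tails are treated
in the same way. Thus $D_n(X)\le D_{n+C}(Y)$ for a constant $C$. The inverse of
$\phi$ gives the opposite bound, so the word counts agree up to a delay.

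Conversely, assume the two conditions. The periodic parts are finite and have
the same zeta function, so they are isomorphic. In a non-periodic $x\in X$,
write the symbol $x_{[i,i+T+1)}$ at each defect $i$, and a blank at every other
position. This map is injective and finite-state. Its image consists of all
placements, on a blank background, of the words of a regular language $K_X$.
These words begin and end with non-blank symbols, and have boundedly many
non-blank symbols.

Let $g_X(n)$ be the number of words of length at most $n$ in $K_X$. This
sequence satisfies the hypotheses of Lemma~\ref{growth_lem}(b), and
$$
D_n(X)=\sum_{m\le n}g_X(m)+O(1).
$$
The same holds for $Y$. As $D_n(X)$ and $D_n(Y)$ agree up to a delay, $g_X$ and
$g_Y$ have the same leading term. So they agree up to some delay $C$.

List $K_X$ and $K_Y$ in order of increasing length. Words in the same place of
the two lists differ in length by at most $C$. For $|j|\le C$, the number of
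places with length $n$ in the first list and length $n+j$ in the second is the
positive part of
$$
\min\{g_X(n),g_Y(n+j)\}-\max\{g_X(n-1),g_Y(n+j-1)\}.
$$
This number is quasi-polynomial in $n$. By Theorem~\ref{soit_thm}, applied on
each residue class, it counts the words of length $n$ in a regular language
$M_j$. Take the $M_j$ over disjoint alphabets, and let $\#$ be a new letter.
Then $K_X$ has the same generating series as $\bigcup_jM_j$, and $K_Y\#^C$ has
the same generating series as $\bigcup_jM_j\#^{C+j}$. Two applications of
Theorem~\ref{bls_thm} give a definable bijection $K_X\to K_Y$ that changes
lengths by at most $C$. Keeping left ends aligned, we obtain a finite-state
isomorphism between the non-periodic parts.
\eop

All the pieces of the classification are now in place.

\begin{theorem}\label{main_thm}
Two sofic shifts $X$ and $Y$ are finite-state isomorphic if and only if
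\begin{itemize}
\item[(i)] $\zeta_X=\zeta_Y$, and
\item[(ii)] there is a constant $C$ such that $N_n(X)\le N_{n+C}(Y)$ and
$N_n(Y)\le N_{n+C}(X)$ for all $n\ge1$.
\end{itemize}
\end{theorem}
\pf Each side of the equivalence implies that the entropies are equal, by
Lemma~\ref{count_lem} or by (ii). In view of Proposition~\ref{zero_pro}, we may
assume that they are positive. An isomorphism gives (i) at once, and it gives
(ii) by Lemmas~\ref{count_lem} and \ref{growth_lem}(a).

Assume (i) and (ii). By Theorem~\ref{per_thm}, $X=X_0\sqcup W$ and
$Y=Y_0\sqcup W'$, where $X_0\cong Y_0$ and the regular sets $W$ and $W'$ have no
periodic sequences. By (ii), $N_n(W')=O(N_n(X))$ and $N_n(W)=O(N_n(Y))$.
Applying Proposition~\ref{absorb_pro} twice, we get
$$
X\cong X\sqcup W'\cong Y_0\sqcup W\sqcup W'\cong Y\sqcup W\cong Y .
$$
\eop

\begin{corollary}\label{irr_cor}
Let $X$ and $Y$ be sofic shifts in which the periodic sequences are dense, for
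example irreducible sofic shifts. Then $X\cong Y$ iff $\zeta_X=\zeta_Y$.
\end{corollary}
\pf We check that (i) implies (ii). The zeta function of a sofic shift
determines its entropy $\log\lambda$ \cite[\S4.3]{LM}. Every periodic sequence
labels a path inside one component of a presentation, so $X$ is the union of the
shifts presented by the components. If $\lambda>1$, then
$N_n(X)\asymp\lambda^n$. If $\lambda=1$, then $X$ is finite, and $N_n(X)$ is
eventually equal to $|X|$, which $\zeta_X$ determines. The same holds for $Y$.
\eop

\begin{corollary}
There is an algorithm that, given presentations of two sofic shifts, decides
whether they are finite-state isomorphic, and produces an isomorphism if they
are.
\end{corollary}
\pf The zeta functions and the series $\sum_nN_nt^n$ are computable rational
functions. By Lemma~\ref{growth_lem}, condition (ii) amounts to comparing two
pairs $(\lambda,k)$ or two leading terms. When an isomorphism exists, we
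enumerate sentences until one defines a bijection from $X$ to $Y$. Each
candidate can be tested, since the monadic second-order theory of $(\Z,<)$ is
decidable \cite{PP}.
\eop

For example, the SFT's with adjacency matrices
$\left(\begin{smallmatrix}4&1\\1&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$ are not conjugate
\cite[Example~7.3.4]{LM}. Both are irreducible with zeta function
$1/(1-4t-t^2)$, so they are finite-state isomorphic. The SFT's with matrices
$\left(\begin{smallmatrix}2&0\\0&2\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$ also share a zeta
function, but their word counts grow like $2^n$ and $n2^n$. So condition (ii)
cannot be dropped. For irreducible PFT's, whatever their periods,
Corollary~\ref{irr_cor} shows that the product of determinants found in
\cite{MK} is a complete invariant of finite-state isomorphism.

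\end{document}
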